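# A one-step proof of weak convergence for an inertial self-adaptive method for split systems of averaged mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of a theorem of Gebrie and Bedane. For a consistent generalized split system of common fixed-point problems, with finitely many averaged mappings and bounded linear operators in real Hilbert spaces, their inertial self-adaptive method either stops at a solution or converges weakly to one. We keep their conditions on the parameters, except for one restriction on the inertial factor that turns out to be unnecessary. A change of variables replaces the usual second-order recursion, and the lemma needed to handle it, by a one-step inequality. Beyond elementary Hilbert space calculations, the proof uses only the fact that bounded sequences have weakly convergent subsequences.

**Mathematics Subject Classification** 47H09 · 47J25 · 65K10 · 90C25

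## 1 Introduction

Many inverse problems constrain both an unknown and some of its linear images. Censor, Gibali and Reich [8] describe such models as split inverse problems. When the constraints are fixed-point conditions, one arrives at the *generalized split system of common fixed-point problem* (GSSCFP):

$$
\text{find } \bar x\in\bigcap_{i=1}^N F(U_i)\ \text{ with }\ A_k\bar x\in\bigcap_{j=1}^M F(T_j)\quad (k=1,\dots,R). \tag{1}
$$

Here $U_i$ and $T_j$ act on real Hilbert spaces $H_1$ and $H_2$, respectively, the operators $A_k:H_1\to H_2$ are bounded and linear, and $F(\cdot)$ denotes the fixed-point set. The case $N=M=R=1$ is the split common fixed-point problem of Censor and Segal [9]. If the two mappings are also projections, it is the split feasibility problem [7].

Gebrie and Bedane [13] solve (1) for averaged mappings by combining two techniques. The first is a step size computed from the current residuals, in the manner of López et al. [15], so that no operator norm is needed. The second is the inertial extrapolation $y_n=x_n+\theta_n(x_n-x_{n-1})$, which goes back to Polyak [21] and Nesterov [18]. Their main result [13, Theorem 3.4] is the weak convergence of this method when (1) has a solution.

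The established approach to such theorems is due to Alvarez and Attouch [1]. For a solution $p$, one shows that $\psi_n=\|x_n-p\|^2$ satisfies

$$
\psi_{n+1}-\psi_n\le\theta_n(\psi_n-\psi_{n-1})+\delta_n,\qquad \sum_n\delta_n<\infty. \tag{2}
$$

A separate lemma then shows that the positive parts of the increments are summable, and hence that $\psi_n$ converges. This route is taken in [13] and in the general frameworks of Maingé [16] and of Combettes and Glaudin [11, Example 2.5 and Theorem 3.1]. A compact version of the lemma's proof appears in [17, proof of Theorem 4]. The closest general result we know is that of Alves, Geremia and Marcavillaca [2, Theorem 2.2] on inertial relaxed projections onto half-spaces. It too rests on (2) and that lemma.

In this paper, we prove the theorem of [13] without either. We attach to the iterates a sequence $z_n$ such that $z_n-x_n\to0$, and such that a single dilation centred at $x_n$ carries the pair $(y_n,x_{n+1})$ to $(z_n,z_{n+1})$. The estimate for the step from $y_n$ to $x_{n+1}$ then transfers to consecutive terms of $\{z_n\}$, up to a summable error that is independent of $p$. Thus $\{z_n\}$ is a quasi-Fejér sequence in the sense of [10], and the argument finishes as it would without inertia.

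The ingredients have a history. Our weights $\tau_n$ are, up to a shift of index, those of Attouch and Cabot [3, 4]. Points of the form $z_n$ occur in energy estimates for accelerated minimization [3, 6, 18], and as auxiliary iterates in the convergence analysis of the heavy-ball method [14, 22]. The product-space formulation follows Pierra [20] and [8]. The last paragraph of the proof writes out the classical demiclosedness argument and Opial's uniqueness argument [19]. Our contribution is to use these weights and points to obtain the one-step inequality (9), which needs neither an objective function nor monotonicity of $\{\theta_n\}$.

Section 2 collects the elementary facts we need. Section 3 states the algorithm and proves its convergence. Section 4 lists applications, and Sect. 5 works out an example.

## 2 Preliminary

Throughout this section $H$ is a real Hilbert space. We use $\to$ for strong and $\rightharpoonup$ for weak convergence. Every bounded sequence in $H$ has a weakly convergent subsequence. Consequently, a bounded sequence with only one weak sequential cluster point converges weakly to it.

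For $x,v,p\in H$ and $\tau\in\mathbb R$,

$$
\|x+\tau(v-x)-p\|^2=(1-\tau)\|x-p\|^2+\tau\|v-p\|^2+\tau(\tau-1)\|v-x\|^2, \tag{3}
$$

since both sides equal $\|x-p\|^2+2\tau\langle x-p,v-x\rangle+\tau^2\|v-x\|^2$.

**Definition 2.1** Let $\alpha\in(0,1)$. A mapping $T:H\to H$ is *$\alpha$-averaged* if $T=(1-\alpha)I+\alpha S$, where $\|Su-Sv\|\le\|u-v\|$ for all $u,v\in H$.

The following property is standard (see [5]).

**Lemma 2.2** *Let $T$ be $\alpha$-averaged, let $\xi\ge\alpha$, and put $d=(I-T)u-(I-T)v$ for $u,v\in H$. Then $\|d\|^2\le2\xi\langle d,u-v\rangle$.*

*Proof* Since $Su-Sv=u-v-d/\alpha$, expanding $\|Su-Sv\|^2\le\|u-v\|^2$ gives $\|d\|^2\le2\alpha\langle d,u-v\rangle$. The inner product is therefore nonnegative, and $\alpha$ may be increased to $\xi$. $\square$

## 3 Main result

The assumptions are those of [13]:

- (A1) each $U_i:H_1\to H_1$, $1\le i\le N$, is $\alpha_i$-averaged;
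- (A2) each $T_j:H_2\to H_2$, $1\le j\le M$, is $\beta_j$-averaged;
- (A3) each $A_k:H_1\to H_2$, $1\le k\le R$, is bounded and linear;
- (A4) the set $\Gamma$ of solutions of (1) is nonempty.

Let $\xi=\max\{\alpha_1,\dots,\alpha_N,\beta_1,\dots,\beta_M\}$. Give $H_1^N\times H_2^{MR}$ the sum inner product, and define two mappings from $H_1$ into this space by

$$
Lx=\big((x)_i,\ (A_kx)_{j,k}\big),\qquad r(x)=\big(((I-U_i)x)_i,\ ((I-T_j)A_kx)_{j,k}\big).
$$

Then $L$ is bounded and linear, and $\Gamma=\{x:r(x)=0\}$. Summing Lemma 2.2 over the coordinates gives

$$
\|r(u)-r(v)\|^2\le2\xi\,\big\langle L^*(r(u)-r(v)),\,u-v\big\rangle\qquad(u,v\in H_1). \tag{4}
$$

**Algorithm 3.1** Fix $x_0,x_1\in H_1$, a number $\theta\in[0,1)$, and positive sequences $\{\varepsilon_n\}$ and $\{\rho_n\}$ with

$$
\sum_n\varepsilon_n<\infty,\qquad \rho_n<\frac1\xi,\qquad \liminf_{n\to\infty}\rho_n\Big(\frac1\xi-\rho_n\Big)>0 .
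$$

For $n=1,2,\dots$, carry out the following steps.

STEP 1. Pick any $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|^2\le\varepsilon_n$.

STEP 2. Put $y_n=x_n+\theta_n(x_n-x_{n-1})$.

STEP 3. Put $r_n=r(y_n)$, and stop if $L^*r_n=0$.

STEP 4. Put $x_{n+1}=y_n-\eta_nL^*r_n$, where $\eta_n=\rho_n\|r_n\|^2/\|L^*r_n\|^2$.

**Remark 3.2** In coordinates,

$$
\begin{aligned}
L^*r_n&=\sum_i(I-U_i)y_n+\sum_{j,k}A_k^*(I-T_j)A_ky_n,\\
\|r_n\|^2&=\sum_i\|(I-U_i)y_n\|^2+\sum_{j,k}\|(I-T_j)A_ky_n\|^2 .
\end{aligned}
$$

So Steps 2–4 are exactly those of [13, Algorithm 3.1]. Step 1 there additionally requires $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$ for a second prescribed sequence $\epsilon_n\to0$. We omit this requirement, so our results cover every run of the original algorithm.

**Lemma 3.3** *Assume (A1)–(A4). If Algorithm 3.1 stops at iteration $n$, then $y_n\in\Gamma$.*

*Proof* For every $p\in\Gamma$, and at every iteration, (4) gives

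$$
\|r_n\|^2\le2\xi\langle L^*r_n,\,y_n-p\rangle. \tag{5}
$$

Hence $L^*r_n=0$ forces $r_n=0$. $\square$

**Theorem 3.4** *Assume (A1)–(A4). If Algorithm 3.1 does not stop, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

*Proof* Let $p\in\Gamma$. Since $0<\|L^*r_n\|\le\|L\|\|r_n\|$, we have $\eta_n\ge\rho_n/\|L\|^2$. The numbers $\rho_n(1/\xi-\rho_n)/\|L\|^2$ are positive and have a positive lower limit, so their infimum $c$ is positive. By Step 4 and (5),

$$
\begin{aligned}
\|x_{n+1}-p\|^2-\|y_n-p\|^2&=\eta_n\big(\rho_n\|r_n\|^2-2\langle L^*r_n,y_n-p\rangle\big)\\
&\le-\eta_n(1/\xi-\rho_n)\|r_n\|^2\le-c\|r_n\|^2 .
\end{aligned}\tag{6}
$$

Define

$$
\tau_n=1+\theta_{n+1}+\theta_{n+1}\theta_{n+2}+\cdots,\qquad z_n=x_n+\tau_n\theta_n(x_n-x_{n-1}). \tag{7}
$$

Then $1\le\tau_n\le1/(1-\theta)$ and $\tau_{n+1}\theta_{n+1}=\tau_n-1$. Therefore

$$
z_n=x_n+\tau_n(y_n-x_n),\qquad z_{n+1}=x_n+\tau_n(x_{n+1}-x_n). \tag{8}
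$$

Apply (3) to these two points and subtract. The terms in $\|x_n-p\|^2$ cancel, leaving

$$
\begin{aligned}
\|z_{n+1}-p\|^2-\|z_n-p\|^2
&=\tau_n\big(\|x_{n+1}-p\|^2-\|y_n-p\|^2\big)\\
&\quad+\tau_n\tau_{n+1}\theta_{n+1}\big(\|x_{n+1}-x_n\|^2-\|y_n-x_n\|^2\big)\\
&\le-c\|r_n\|^2+\frac{\varepsilon_{n+1}}{(1-\theta)^2},
\end{aligned}\tag{9}
$$

by (6) and Step 1. Thus the nonnegative quantity

$$
E_n=\|z_n-p\|^2+(1-\theta)^{-2}\sum_{m>n}\varepsilon_m
$$

satisfies $E_{n+1}\le E_n-c\|r_n\|^2$. It follows that $r_n\to0$ and that $\|z_n-p\|$ converges for every $p\in\Gamma$. Also $\|y_n-x_n\|^2\le\varepsilon_n\to0$, so $z_n-x_n\to0$ by (8). Hence $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ are bounded and have the same weak sequential cluster points.

Suppose that $y_{n_l}\rightharpoonup q$, and take $u=y_{n_l}$, $v=q$ in (4). The left side tends to $\|r(q)\|^2$. The right side pairs a strongly convergent sequence with a bounded weakly null one, so it tends to $0$. Thus every cluster point $q$ lies in $\Gamma$. If $q$ and $q'$ are cluster points, then

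$$
2\langle z_n,q'-q\rangle=\|z_n-q\|^2-\|z_n-q'\|^2+\|q'\|^2-\|q\|^2
$$

converges. Evaluating its limit along the two subsequences gives $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, that is, $q=q'$. Hence $x_n\rightharpoonup q\in\Gamma$. $\square$

**Remark 3.5** The weights $\tau_n$ depend on later iterations. This is harmless, because the proof concerns one fixed infinite run and the algorithm never computes them.

A proof through (2) also needs an estimate like (6), the identity (3), and our last paragraph. In between, it takes positive parts in (2), deduces their summability from the resulting recursion, builds a monotone sequence from them, and then recovers the residual term. Here the subtraction in (9) produces the monotone sequence and controls the residual at once. Unlike [13], we also need neither a bound on $\{L^*r_n\}$ nor the limits $x_{n+1}-y_n\to0$ and $x_{n+1}-x_n\to0$.

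The same inequality gives an explicit estimate.

**Corollary 3.6** *Under the hypotheses of Theorem 3.4, with $c=\inf_n\rho_n(1/\xi-\rho_n)/\|L\|^2$, every $p\in\Gamma$ satisfies*

$$
\sum_{n\ge1}\|r(y_n)\|^2\le\frac2c\Big(\|x_1-p\|^2+\frac1{(1-\theta)^2}\sum_{n\ge1}\varepsilon_n\Big).
$$

*Proof* Telescoping gives $c\sum_n\|r_n\|^2\le E_1$. By (8), $\|z_1-p\|^2\le2\|x_1-p\|^2+2\varepsilon_1/(1-\theta)^2$. $\square$

## 4 Application

The applications considered in [13] carry over without the sequence $\{\epsilon_n\}$. For $\lambda>0$, each mapping below is $\frac12$-averaged and has the stated fixed points; see [5] for the first three and [12] for the last.

| Mapping | Hypothesis | Fixed points |
|---|---|---|
| $\operatorname{prox}_{\lambda f}$ | $f$ proper, convex and lower semicontinuous | minimizers of $f$ |
| projection $P_C$ | $C$ nonempty, closed and convex | $C$ |
| $(I+\lambda B)^{-1}$ | $B$ maximal monotone | zeros of $B$ |
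| resolvent of $h:H\times H\to\mathbb R$ | $h$ monotone, zero on the diagonal, upper hemicontinuous in the first variable, convex and lower semicontinuous in the second | $\{u:h(u,v)\ge0\ \forall v\in H\}$ |

Choosing the $U_i$ and $T_j$ from these rows turns (1) into a split system of minimization, feasibility, inclusion or equilibrium problems. If the system has a solution, Algorithm 3.1 with $\xi=\frac12$ stops at one or converges weakly to one.

## 5 Numerical illustration

Computer experiments with the method are reported in [13]. The following run can be computed by hand.

**Example 5.1** Let $H_1=H_2=\mathbb R$, $N=M=R=1$, $A_1=I$ and $U_1x=T_1x=\frac12(x-|x|)$. Then $\xi=\frac12$ and $\Gamma=(-\infty,0]$. When $y_n>0$, Step 4 reads $x_{n+1}=(1-\rho_n)y_n$. Take $x_0=1$, $x_1=\frac12$, $\theta_n=\theta=\frac14$, $\rho_n=\frac13$ and $\varepsilon_n=4^{-n}$. By induction,

$$
x_n=2^{-n},\qquad y_n=\tfrac34\,2^{-n},\qquad \tau_n=\tfrac43,\qquad z_n=\tfrac23\,2^{-n}.
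$$

The dilation with centre $x_n$ and ratio $\frac43$ sends $y_n$ to $z_n$ and $x_{n+1}$ to $z_{n+1}$, as in (8).

With $\epsilon_n=2^{-n}$, this run is also admissible in [13], and it exposes a small slip there. Just before equation (18) of that paper, the quantity $\psi_n-\psi_{n+1}+\theta_n\psi_n+\delta_n$ is said to tend to $0$ for an arbitrary solution. For the solution $-1$ it tends to $\frac14$. Retaining $\theta_n(\psi_n-\psi_{n-1})$ in place of $\theta_n\psi_n$ repairs that argument. The step does not occur in our proof.

## Conclusions

We have proved the weak convergence theorem of Gebrie and Bedane under (A1)–(A4) and their parameter conditions, with one restriction on $\theta_n$ removed. After the substitution (7), inertia contributes only a summable error to a one-step inequality, so no lemma on second-order recursions is required. That inequality also bounds the sum of the squared residuals.

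## References

1. Alvarez, F.; Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **9**, 3–11 (2001)
2. Alves, M.M.; Geremia, M.; Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878 (2020)
3. Attouch, H.; Cabot, A.: Convergence rates of inertial forward-backward algorithms. *SIAM J. Optim.* **28**, 849–874 (2018)
4. Attouch, H.; Cabot, A.: Convergence of a relaxed inertial proximal algorithm for maximally monotone operators. *Math. Program.* **184**, 243–287 (2020)
5. Bauschke, H.H.; Combettes, P.L.: *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York (2011)
6. Beck, A.; Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183–202 (2009)
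7. Censor, Y.; Elfving, T.: A multiprojection algorithm using Bregman projections in a product space. *Numer. Algorithms* **8**, 221–239 (1994)
8. Censor, Y.; Gibali, A.; Reich, S.: Algorithms for the split variational inequality problem. *Numer. Algorithms* **59**, 301–323 (2012)
9. Censor, Y.; Segal, A.: The split common fixed point problem for directed operators. *J. Convex Anal.* **16**, 587–600 (2009)
10. Combettes, P.L.: Quasi-Fejérian analysis of some optimization algorithms. In: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 115–152. Elsevier, Amsterdam (2001)
11. Combettes, P.L.; Glaudin, L.E.: Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods. *SIAM J. Optim.* **27**(4) (2017). arXiv:1704.03563
12. Combettes, P.L.; Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. *J. Nonlinear Convex Anal.* **6**, 117–136 (2005)
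13. Gebrie, A.G.; Bedane, D.S.: A new self-adaptive accelerated method for generalized split system of common fixed-point problem of averaged mappings. *Arab. J. Math.*, published online 11 December 2021
14. Ghadimi, E.; Feyzmahdavian, H.R.; Johansson, M.: Global convergence of the heavy-ball method for convex optimization. arXiv:1412.7457 (2014)
15. López, G.; Martín-Márquez, V.; Wang, F.; Xu, H.K.: Solving the split feasibility problem without prior knowledge of matrix norms. *Inverse Probl.* **28**, 085004 (2012)
16. Maingé, P.E.: Convergence theorems for inertial KM-type algorithms. *J. Comput. Appl. Math.* **219**, 223–236 (2008)
17. Maulén, J.J.; Fierro, I.; Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (version of August 2023)
18. Nesterov, Y.E.: A method for solving the convex programming problem with convergence rate $O(1/k^2)$. *Dokl. Akad. Nauk SSSR* **269**, 543–547 (1983)
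19. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Am. Math. Soc.* **73**, 591–597 (1967)
20. Pierra, G.: Decomposition through formalization in a product space. *Math. Program.* **28**, 96–115 (1984)
21. Polyak, B.T.: Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.* **4**(5), 1–17 (1964)
22. Sebbouh, O.; Gower, R.M.; Defazio, A.: Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. In: *Proceedings of the 34th Conference on Learning Theory*, PMLR **134** (2021)
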